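# NORMALIZING CONSTANTS, PAIRED COMPARISONS, AND STATISTICAL RISK

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every class $\mathcal F$ of real functions we determine, to within logarithmic factors, the minimax Hellinger risk of estimating a density proportional to $p_0e^f$, in the worst case over references $p_0$ that may change with a covariate. The risk is governed by the fat-shattering dimension of the differences $f(x)-f(x')$. Nothing is assumed about the size of the functions, the size of the outcome space, or the complexity of the normalizing constants. Thus, up to logarithms, estimation on an arbitrary outcome space is no harder than estimation with two outcomes. The upper bound follows from a resolvability inequality in which only these differences need to be covered. We specialize it to conditional exponential families, neural networks and $\ell_1$ variation classes, and we show that in general no penalized likelihood estimator attains it.

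## 1. Introduction

A convenient way to build a density from a function $f$ is to exponentiate it, multiply by a reference density $p_0$, and divide by a normalizing constant $c_f$. Barron, Huang, Li and Luo (2008) bound the risk of penalized likelihood in such models by means of variable-complexity covers. They observe that $p_0$ and $c_f$ drop out of the requirement on the penalty. Their bound for the $\ell_1$ penalty consequently holds for every reference, and it grows only linearly with the size of $f$, although the density ratios grow exponentially. This suggests a general question. What property of $\mathcal F$ alone determines the attainable risk, whatever the reference may be?

The question is most pressing when the reference changes from one observation to the next. This happens in multinomial logit models with varying sets of alternatives, in conditional random fields, and in exponential tilts of a given conditional model. The normalizing constant is then a function of the covariate. Even for very simple $\mathcal F$ these functions can form an arbitrarily complex class, so that the likelihoods obey no uniform law of large numbers. We show that this complexity has essentially no statistical cost.

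**1.1. Models with a varying reference.** Let $\mathcal F$ be a nonempty class of real measurable functions on a space $\mathcal X$ with measurable points. A *design* consists of a probability measure $\nu$ on a covariate space $\mathcal Z$, a Markov kernel $\lambda_z$ from $\mathcal Z$ to $\mathcal X$, and a positive measurable function $p_0(x|z)$. The model densities with respect to $\lambda_z$ are

$$p_f(x|z)=\frac{p_0(x|z)e^{f(x)}}{c_f(z)},\qquad c_f(z)=\int p_0(x|z)e^{f(x)}\lambda_z(dx).$$

For a given design we ignore those $f$ for which $c_f$ is not everywhere finite. Ordinary density estimation is the case that $\mathcal Z$ is a single point. For a response $y$ with exponent $f(z,y)$, take $x=(z,y)$ and let $\lambda_z$ fix the first coordinate.

The data $U_i=(Z_i,X_i)$, $i\le n$, are i.i.d. from a *target* $P^*$. Under the target, $Z$ has an unknown law $\nu^*\ll\nu$ and $X$ has a conditional density $p^*(x|z)$ with respect to $\lambda_z$. An estimator may use the design and the class $\mathcal F$, and it may return any conditional density $\hat p$. With $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, its loss is

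$$H^2(P^*,\hat p)=\int H^2\big(p^*(\cdot|z),\hat p(\cdot|z)\big)\,\nu^*(dz).$$

Recall that $H$ is a metric which does not increase under Markov kernels. Its square is convex, and is bounded by $2$, by the $L_1$ distance, and by the Kullback divergence $D$. Logarithms are natural. The letters $c$ and $C$ denote positive constants, universal unless otherwise stated.

**1.2. Determination of minimax rates.** Our object of study is

$$r_n(\mathcal F)=\sup_{\text{designs}}\ \inf_{\hat p}\ \sup_{\nu^*,\ p^*=p_f,\ f\in\mathcal F}E\,H^2(P^*,\hat p).$$

Say that pairs $(x_1,x_1'),\dots,(x_d,x_d')$ are *$\gamma$-shattered* if there are numbers $s_1,\dots,s_d$ such that every $\sigma\in\{-1,1\}^d$ has an $f_\sigma\in\mathcal F$ with

$$\sigma_j\,[f_\sigma(x_j)-f_\sigma(x_j')-s_j]\ge\gamma\qquad\text{for all } j.$$

Let $v(\gamma)$ be the supremum of such $d$. This is the fat-shattering dimension (Kearns and Schapire 1994) of the differences. Set

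$$\rho(t)=\min\Big\{1,\ \inf_{0<\gamma\le1}\Big[\gamma^2+\frac{v(\gamma)}t\Big]\Big\}.$$

**Theorem 1.1.** *For every class $\mathcal F$ and every $n\ge3$,*

$$c\,\rho(n\log^2n)\ \le\ r_n(\mathcal F)\ \le\ C\,\rho(n/\log^2n).$$

*Moreover, $r_n(\mathcal F)\to0$ if and only if $v(\gamma)$ is finite for every $\gamma>0$. If $\mathcal F$ is convex, then $r_n(\mathcal F)\ge\rho(n)/200$. The lower bounds hold already for designs in which each $\lambda_z$ is supported on at most two points.*

Both sides of the display are within a factor of order $\log^2n$ of $\rho(n)$. For instance, if $v(\gamma)$ is of order $\gamma^{-\alpha}$, the rate is $n^{-2/(2+\alpha)}$ up to logarithms, for every $\alpha>0$. A two-point design is a logistic regression for paired comparisons. So this elementary problem is, up to logarithms, the hardest one that can be built from $\mathcal F$.

**1.3. Earlier work.** Haussler and Opper (1997) and Yang and Barron (1999) characterize minimax rates through metric entropy and channel capacity. Both quantities can be infinite here, even with one parameter. For regression with bounded functions, fat-shattering characterizes learnability (Bartlett, Long and Williamson 1996; Alon, Ben-David, Cesa-Bianchi and Haussler 1997), and empirical entropy gives the rates (Rakhlin, Sridharan and Tsybakov 2017).

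The closest work on conditional densities is by Bilodeau, Foster and Roy (2023), whose rates depend on the empirical Hellinger entropy of the *normalized* densities. The $\rho$-estimators of Baraud, Birgé and Sart (2017) need no boundedness or compactness. They have risk of order $(d\log n)/n$ when the normalized densities form a VC-subgraph class of dimension $d$, which includes exponential families with a single reference. Baraud and Chen (2024) treat regression in a one-parameter exponential family. Section 6 shows that the complexity of the normalized class cannot in general be bounded in terms of $v$.

Related difficulties arise in classification with unboundedly many labels (Daniely and Shalev-Shwartz 2014; Brukhim et al. 2022). For an individual family of distributions, Lechner and Ben-David (2024) show that no dimension of the usual kind characterizes learnability. Theorem 1.1 is consistent with this, since it concerns all the families generated by $\mathcal F$ at once. We do not claim its lower bound for each fixed design.

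**1.4. The method.** With a good preliminary estimate in hand, one can hide each outcome among decoys drawn from that estimate and learn to pick it out. The normalizing constant cancels from this selection problem. The device is McFadden's (1978) sampling of alternatives, also known as ranking noise-contrastive estimation (Ma and Collins 2018). It is useful when the target rarely exceeds the preliminary estimate by a very large factor, a property called coverage in Chen et al. (2025). For unbounded $f$ the reference need not have this property.

Our main new step is Theorem 2.1, which shows that a Bayes predictive density has it on the average, under any finitely supported prior. We draw decoys from the leave-one-out predictive densities, and then draw a function from the posterior given a random half of the sample. This function cannot pick out the true outcomes in the other half. A covering argument shows that it can then pick out only a few in its own half. The use of priors to obtain combinatorial risk bounds has precursors in Haussler, Kearns and Schapire (1994) and Haussler (1995). The random half is in the tradition of symmetrization, as in Steinke and Zakynthinou (2020).

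Sections 2 and 3 establish the resolvability bound, first for finite mixtures and then in general. Section 4 proves Theorem 1.1 and Section 5 gives applications. Section 6 explains why the estimator must be allowed to leave the model.

## 2. Risk and Resolvability for Finite Mixtures

We adapt the variable-complexity covers of Barron et al. (2008) to differences. Fix $n$. A *list* is a sequence of at most $n^{17}$ triples $(x_j,x_j',s_j)$ in $\mathcal X\times\mathcal X\times\mathbb R$. Let $u_j(f)$ be $f(x_j)-f(x_j')-s_j$ truncated to $[-n,n]$. For $B\subset\mathcal F$ put

$$\delta(B)=\sup_{f,g\in B}\max_j|u_j(f)-u_j(g)|.$$

A penalty satisfies condition $(*)$ if, for every list, there is a countable partition of $\mathcal F$ into cells $B$ with codelengths $L(B)$ such that

$$\sum_Be^{-L(B)}\le1\qquad\text{and}\qquad pen(f)\ge L(B)+n\,\delta(B)^2\quad\text{for all } f\in B.\tag{$*$}$$

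The partition may depend on the list. The condition makes no reference to the design.

Throughout this section assume $(*)$, fix a design, let $n\ge40$, and put $m=\lfloor n/2\rfloor\ge n/3$. Let $W$ be a prior on finitely many indices $\theta$. Each index specifies a target $P_\theta$, with conditional density $p_\theta$, and a function $f_\theta\in\mathcal F$ with $pen(f_\theta)\le n$. The target need not be in the model. Write

$$a=E\,H^2(P_\theta,p_{f_\theta}),\qquad b=E\,pen(f_\theta),\qquad R=a+\frac{b+1}n.$$

All probabilities in this section include the draw of $\theta$ from $W$.

We need partitions only of the finite set of functions $f_\theta$, and these can be chosen measurably in the list. Indeed, give each cell the length $\min_{f\in B}pen(f)-n\delta(B)^2$, and take the first partition, in a fixed order, that satisfies Kraft's inequality. One exists by $(*)$. Since $L(B)\ge0$, every cell has $\delta(B)\le1$. The first member of $B$ is called its representor $\tilde f_B$.

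Let $q(x|z)$ be the Bayes predictive density based on $m-1$ observations. That is, it is the conditional density of $X_m$ given $U_1,\dots,U_{m-1}$ and $Z_m=z$.

**Theorem 2.1.** *The predictive density rarely falls far below the target:*

$$P\big\{p_\theta(X_m|Z_m)>16n^5\,q(X_m|Z_m)\big\}\le85R.$$

**Proof of Theorem 2.1:** For $i\le m$, let $q_i$ be the conditional density of $X_i$ given $Z_i$ and the other $m-1$ observations. We introduce three further random objects, each using fresh randomness.

- For each $i$, decoys $X_{i1},\dots,X_{in}$ are drawn independently from $q_i$.
- A subset $A$ of $\{1,\dots,m\}$ is drawn uniformly.
- An index $\theta'$ is drawn from the conditional law of $\theta$ given $\mathcal G=(A,Z_1,\dots,Z_m,(X_i)_{i\in A})$.

Then $(\theta',\mathcal G)$ has the same law as $(\theta,\mathcal G)$. Put $f'=f_{\theta'}$ and $w_i(x)=p_{f'}(x|Z_i)/q_i(x)$.

Form the list of triples $(X_i,X_{ik},s_{ik})$, where

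$$s_{ik}=\log\frac{q_i(X_i)}{p_0(X_i|Z_i)}-\log\frac{q_i(X_{ik})}{p_0(X_{ik}|Z_i)}.$$

These offsets are almost surely finite, and the list is independent of $A$. The normalizing constant cancels from $w_i(X_i)/w_i(X_{ik})$, and $u_{ik}(f')$ is the truncated logarithm of this ratio. For each cell of the partition define

$$S(B)=\{i:\ u_{ik}(\tilde f_B)>1\text{ for all }k\}.$$

Let $B'$ be the cell containing $f'$, and let $S=S(B')$.

First we bound the part of $S$ outside $A$. If $i\in S$, then $\delta(B')\le1$ gives $w_i(X_i)>w_i(X_{ik})$ for all $k$. Suppose $i\notin A$, so that $\theta'$ was drawn without using $X_i$. Condition on $A$, $\theta'$, $Z_i$ and the other observations. Then $w_i$ is fixed, and $X_i,X_{i1},\dots,X_{in}$ are i.i.d. from $q_i$. The first of them is the strict maximizer of $w_i$ with probability at most $1/(n+1)$. Hence $E|S\setminus A|\le1$.

Next we bound the part inside $A$. Given the list, each set $S(B)$ is fixed, and each of its points belongs to $A$ independently with probability $1/2$. Therefore

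$$E\sum_Be^{-L(B)}\,(3/2)^{|S(B)\cap A|}\,(1/2)^{|S(B)\setminus A|}\le1.$$

Keep only the term $B=B'$ and apply Jensen's inequality. Since $EL(B')\le E\,pen(f')=b$, we obtain

$$E|S\cap A|\le\frac{b+\log2}{\log(3/2)}\le3(b+1).$$

Given the data, $A$ and $\theta'$, each $w_i(X_{ik})$ has mean at most $1$. So for each $i$, with probability at least $1-8/n$, all $n$ of these values are at most $n^2/8$. If in addition $w_i(X_i)>n^2$, then every $u_{ik}(f')$ exceeds $\log8>2$, and so $i\in S$. Thus

$$\sum_{i\le m}P\{i\in A,\ w_i(X_i)>n^2\}\le3(b+1)+4.$$

The summands are equal by symmetry. From here on we condition on $m\in A$, which does not change the joint law of $\theta$ and the data. We then have $P\{w_m(X_m)>n^2\}\le42(b+1)/n$.

It remains to pass from $\theta'$ to $\theta$. Write

$$\xi=p_\theta(X_m|Z_m),\qquad\xi'=p_{\theta'}(X_m|Z_m),\qquad\zeta=q_m(X_m).$$

Wherever $p>4\tilde p$ one has $p\le4(\sqrt p-\sqrt{\tilde p})^2$. Since $(\theta',U_m)$ has the law of $(\theta,U_m)$, it follows that $P\{\xi'>4p_{f'}(X_m|Z_m)\}\le4a$. Consequently

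$$P\{\xi'/\zeta>4n^2\}\le4a+42(b+1)/n\le42R.$$

Given $\mathcal G$, the variable $\xi'$ has the law of $\xi$ and is independent of $(\xi,\zeta)$. So we may adjoin a variable $\zeta'$ that makes $(\xi',\zeta')$ a conditionally independent copy of $(\xi,\zeta)$. All four variables are almost surely positive, and

$$\frac\xi\zeta=\frac{\xi}{\zeta'}\cdot\frac{\zeta'}{\xi'}\cdot\frac{\xi'}{\zeta}.$$

The outer factors have the same law, so each exceeds $4n^2$ with probability at most $42R$. The middle factor has the law of $\zeta/\xi$. Its mean is at most $1$, as is seen by integrating over $X_m$ given $\theta$, $Z_m$ and the other observations. So it exceeds $n$ with probability at most $1/n\le R$. Adding the three probabilities gives the claim. ∎

A factor of order $n^5$ is crude, but we can afford polynomially many decoys to remove it.

**Theorem 2.2.** *There is an estimator based on $n$ observations, depending on $W$, for which $E\,H^2(P_\theta,\hat p)\le420R$.*

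**Proof of Theorem 2.2:** Use $m-1$ preliminary observations to form $q$. Put $\bar q=(q+1)/2$, which is a positive density with respect to $\lambda_z$. Let $K=n^8$ and $M=32n^5$.

*The selection problem.* Fix $z$ and a conditional density $p$. Draw $J$ uniformly from $\{1,\dots,K\}$. Form a *menu* $Y=(Y_1,\dots,Y_K)$ by drawing $Y_J$ from $p(\cdot|z)$ and the other entries independently from $\bar q(\cdot|z)$. Write $Q_p$ for the law of $Y$ and $\pi_p$ for the conditional law of $J$ given $Y$. With $w=p/\bar q$,

$$\frac{dQ_p}{d\bar q^K}=\frac1K\sum_kw(Y_k),\qquad\pi_p(j|z,Y)=\frac{w(Y_j)}{\sum_kw(Y_k)}.$$

We use the subscripts $\theta$ and $f$ for $p_\theta$ and $p_f$, and write $Q\pi$ for a joint law of $(Y,J)$.

For $p=p_\theta$, split $w$ according to whether it exceeds $M$. The lower part has variance at most $M$ under $\bar q$. The upper part has mean $P_\theta\{w(X)>M\mid z\}$. So the $L_1$ distance between $Q_\theta$ and $\bar q^K$ is at most $\sqrt{M/K}+2P_\theta\{w(X)>M\mid z\}$. Averaging, and using $\sqrt{M/K}\le1/n$ and Theorem 2.1, we get

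$$E\,H^2(Q_\theta,\bar q^K)\le171R.\tag{2.1}$$

For each $z$ the joint laws $Q_\theta\pi_\theta$ and $Q_f\pi_f$ are at Hellinger distance $H(p_\theta,p_f)$, and their marginals are no further apart. Hence $H(Q_\theta\pi_\theta,Q_\theta\pi_f)\le2H(p_\theta,p_f)$. For a menu built around an observation from the target, this gives

$$E\,H^2(\pi_\theta,\pi_{f_\theta})\le4a.\tag{2.2}$$

*Covering the selection probabilities.* Take $m$ new observations and build a menu around each, with hidden positions $J_1,\dots,J_m$. Form the list of all ordered pairs within each menu, using as offsets the corresponding differences of $\log(\bar q/p_0)$. It has at most $mK^2\le n^{17}$ entries. Let $B$ be the cell containing $f=f_\theta$, with representor $\tilde f$ and with $\delta=\delta(B)\le1$.

Fix one menu, and let $j_0$ maximize $\pi_f$. Put $g_j=\log[\pi_f(j)/\pi_f(j_0)]\le0$, and define $\tilde g_j$ likewise from $\tilde f$, with the same $j_0$. The truncations of $g_j$ and $\tilde g_j$ differ by at most $\delta$. Thus $|g_j-\tilde g_j|\le\delta$ if $g_j>1-n$, and otherwise both are at most $2-n$. The vectors $\alpha=(e^{g_j/2})$ and $\tilde\alpha=(e^{\tilde g_j/2})$ therefore satisfy

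$$\|\alpha-\tilde\alpha\|^2\le\delta^2\|\alpha\|^2+Ke^{2-n}\le(\delta^2+1/n)\|\alpha\|^2,$$

where we used $\|\alpha\|\ge1$ and $n\ge40$. Now $H(\pi_f,\pi_{\tilde f})$ is the Euclidean distance between the normalized vectors, which is at most $2\|\alpha-\tilde\alpha\|/\|\alpha\|$. So $H^2(\pi_f,\pi_{\tilde f})\le4(pen(f)+1)/n$. Together with (2.2), this shows that on each of the $m$ menus

$$E\,H^2(\pi_\theta,\pi_{\tilde f})\le8R.\tag{2.3}$$

*The chain rule.* Let $\mathcal G_t$ consist of the preliminary observations, the $m$ new covariates and menus, and $J_1,\dots,J_{t-1}$. The partition is determined by $\mathcal G_1$. By Kraft's inequality, the conditional entropy of $B$ given $\mathcal G_1$ is at most $EL(B)\le b$. By the chain rule for mutual information, some $t\le m$ has

$$I(B;J_t\mid\mathcal G_t)\le b/m\le3R.$$

Fix this $t$, and evaluate all selection probabilities on the $t$th menu. Let $\hat\pi$ be the law of $J_t$ given $\mathcal G_t$, and let $\bar\pi$ be its law given $\mathcal G_t$ and $B$. Then $EH^2(\bar\pi,\hat\pi)\le ED(\bar\pi\|\hat\pi)\le3R$.

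Given $\theta$ and $\mathcal G_t$, the position $J_t$ has law $\pi_\theta$. So $\bar\pi=E[\pi_\theta\mid\mathcal G_t,B]$. Since $\pi_{\tilde f}$ is determined by $\mathcal G_t$ and $B$, convexity and (2.3) give $EH^2(\bar\pi,\pi_{\tilde f})\le8R$. The triangle inequality along $\pi_\theta,\pi_{\tilde f},\bar\pi,\hat\pi$ yields

$$\big[E\,H^2(\pi_\theta,\hat\pi)\big]^{1/2}\le(2\sqrt8+\sqrt3)\sqrt R.\tag{2.4}$$

*The estimator.* Regard $\hat\pi$ as a function of the $t$th covariate and menu. This function is computed from the other $2m-2\le n$ observations and their menus. Define $\hat p(\cdot|z)$ to be the density of the entry that $\hat\pi$ selects from a menu drawn entirely from $\bar q(\cdot|z)$. This is sampling with importance resampling (Rubin 1988), using estimated selection probabilities.

The map $(Y,J)\mapsto Y_J$ sends $Q_\theta\pi_\theta$ to $p_\theta$ and sends $\bar q^K\hat\pi$ to $\hat p$. Hence, for each $z$,

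$$H(p_\theta,\hat p)\le H(Q_\theta\pi_\theta,Q_\theta\hat\pi)+H(Q_\theta,\bar q^K).$$

Given $\theta$ and everything used to compute the function $\hat\pi$, the $t$th covariate has its target law and the $t$th menu has law $Q_\theta$. So the root mean square of the first term is bounded by (2.4), and the second is controlled by (2.1). The risk is at most $(2\sqrt8+\sqrt3+\sqrt{171})^2R\le420R$. By convexity, averaging $\hat p$ over the auxiliary randomness does not increase it. ∎

## 3. Risk and Resolvability for General $\mathcal F$

The bound of Theorem 2.2 is linear in the prior, and it does not involve the number of its support points. This allows us to remove the prior. The result bounds the risk by an index of resolvability in the sense of Barron and Cover (1991), with approximation error measured in Hellinger distance.

**Theorem 3.1.** *Suppose $\mathcal F$ and $pen$ satisfy $(*)$ at sample size $n$. For every design there is an estimator $\hat p$ such that, for every target,*

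$$E\,H^2(P^*,\hat p)\le420\,\inf_{f\in\mathcal F}\Big\{H^2(P^*,p_f)+\frac{pen(f)+1}n\Big\}.$$

**Proof of Theorem 3.1:** The loss is at most $2$, so we may assume $n\ge40$ and consider only $f$ with $pen(f)\le n$. Let $\theta$ range over all pairs $(P^*,f)$ of this kind, and let $R_\theta$ be the quantity in braces.

Let $\Lambda$ be the product of $n+1$ copies of $\nu(dz)\lambda_z(dx)$. Let $\mathcal A$ be the set of nonnegative functions $\alpha(\underline u,z,x)$ in $L_2(\Lambda)$, where $\underline u$ denotes the sample, that satisfy $\int\alpha^2d\lambda_z\le1$ almost everywhere. This set is convex, bounded and closed, and hence weakly compact. Define

$$\Phi(\alpha,\theta)=2-2\int\alpha(\underline u,z,x)\sqrt{p^*(x|z)}\;g(\underline u,z)\,d\Lambda-420R_\theta,$$

where $g$ is the density under $P^*$ of the sample and one further covariate.

If $g$ is replaced by $\min(g,T)$, the integral is weakly continuous in $\alpha$. By the Cauchy–Schwarz inequality in $x$, this replacement changes the integral by at most $\int(g-T)_+$, uniformly on $\mathcal A$. Letting $T\to\infty$ shows that $\Phi(\cdot,\theta)$ is weakly continuous on $\mathcal A$. It is also affine.

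The minimax theorem of Fan (1953) permits exchanging minimum and supremum for a function that is continuous and convex on a compact convex set in the minimizing variable, and concave in the other. With $W$ ranging over finitely supported priors, it gives

$$\min_{\alpha\in\mathcal A}\sup_WE_W\Phi(\alpha,\theta)=\sup_W\min_{\alpha\in\mathcal A}E_W\Phi(\alpha,\theta).$$

The right side is at most $0$, as we see by taking $\alpha=\sqrt{\hat p}$ from Theorem 2.2. Choose $\alpha$ attaining the minimum on the left, and set it to zero on the null set where its constraint fails. Then $\hat p=\alpha^2+1-\int\alpha^2d\lambda_z$ is a conditional density with $\sqrt{\hat p}\ge\alpha$. Its risk is at most $420R_\theta$ for every $\theta$. ∎

**Remarks.** The theorem of Barron et al. (2008) has leading constant $1$ and concerns an explicit estimator. Theorem 3.1 gives up these two features. In return, the cover involves neither the reference nor the normalizing constants, and it need only be accurate on a finite list, on which it may depend. The target may also be at infinite Kullback divergence from the model.

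Kullback risk can be recovered in bounded cases from the inequality

$$D(p\|q)\le\big(2+\log\sup(p/q)\big)\,H^2(p,q)\tag{3.1}$$

(Yang and Barron 1998, Lemma 4). If $p^*\le e^T$, then $(1-1/n)\hat p+1/n$ has Kullback risk at most $(2+T+\log n)\big(EH^2(P^*,\hat p)+2/n\big)$.

## 4. Determination of the Minimax Rate

We first verify $(*)$ for penalties built from the shattering dimension. We use the covering theorem of Alon et al. (1997); see also Anthony and Bartlett (1999, Theorem 12.8). For $\gamma\le1$ and $n\ge3$, it says that a subset of $[-n,n]^N$ with fat-shattering dimension at most $v$ at scale $\gamma$ has a maximum-norm cover of radius $4\gamma$ and log-cardinality at most $Cv\log^2(Nn/\gamma)$. For $v=0$ one point suffices.

Subtracting offsets and truncating cannot increase the fat-shattering dimension. So for $1/n\le\gamma\le1$, every list admits a partition of $\mathcal F$ into at most $\exp\{Cv(\gamma)\log^2n\}$ cells with $\delta(B)\le8\gamma$. Thus the constant penalty

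$$Cv(\gamma)\log^2n+64n\gamma^2\tag{4.1}$$

satisfies $(*)$. Allowing the complexity to vary gives adaptation.

**Corollary 4.1.** *Let classes $\mathcal F_1,\mathcal F_2,\dots$ have rate functions $\rho_k$ and codelengths $L_k$ with $\sum_ke^{-L_k}\le1$. For every design and every $n\ge3$ there is an estimator such that, for every target,*

$$E\,H^2(P^*,\hat p)\le C\inf_k\Big\{\inf_{f\in\mathcal F_k}H^2(P^*,p_f)+\rho_k(n/\log^2n)+\frac{L_k+1}n\Big\}.$$

**Proof of Corollary 4.1:** Discard the classes with $\rho_k(n/\log^2n)=1$, for which the bound is trivial. For the others, monotonicity of $v$ lets us choose $\gamma_k\in[1/n,1]$ that attains the infimum defining $\rho_k(n/\log^2n)$ to within $1/n$. Give class $k$ the penalty (4.1) at $\gamma_k$, plus $L_k$. Assign each $f$ to a class of least penalty among those containing it. The partitions of the separate classes then combine into a partition of their union satisfying $(*)$, and Theorem 3.1 applies. ∎

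**Proof of Theorem 1.1:** *Upper bound.* Fix $\gamma\le1$. If $v(\gamma)\ge1$, Corollary 4.1 with a single class gives risk at most $C[\gamma^2+v(\gamma)(\log^2n)/n]$. If $v(\gamma)=0$, the difference of any two members of $\mathcal F$ has oscillation at most $2\gamma$. Then $|\log(p_f/p_g)|\le2\gamma$, and any fixed member of the model has loss at most $(e^\gamma-1)^2\le3\gamma^2$. Optimizing over $\gamma$ proves the upper bound. It also shows that $r_n\to0$ when $v$ is everywhere finite.

*Lower bound.* As in Yang and Barron (1999), we compare mutual information with cumulative risk. Let $r\le r_n(\mathcal F)$ be the worst minimax risk over two-point designs. We may assume $r<1/100$. Take $\gamma$ with $10\sqrt r<\gamma\le1$, and suppose that $d\ge1$ pairs are $\gamma$-shattered.

Let $\nu$ be uniform on $\{0,1,\dots,d\}$ and let $\lambda_0$ be a point mass. For $j\ge1$, let $\lambda_j$ be uniform on $\{x_j,x_j'\}$, with $p_0(x_j|j)=e^{-s_j}$ and $p_0=1$ elsewhere. The log odds of $x_j$ given $j$ are then $f(x_j)-f(x_j')-s_j$. Draw $\sigma$ uniformly and take $p^*=p_{f_\sigma}$.

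For covariates uniform on $\{1,\dots,d\}$, let $\beta(t)$ be the Bayes risk with $t$ observations, and let $I$ be the mutual information between $\sigma$ and $n$ observations. The function $\beta$ is nonincreasing, and $\beta(n)\le r$.

The probability of $x_j$ differs from $1/2$ in the direction $\sigma_j$ by at least $\frac12\tanh(\gamma/2)\ge\gamma/5$. An estimate on the wrong side of $1/2$ therefore incurs squared Hellinger loss at least $\gamma^2/25$ at $j$. Since $\beta(n)<\gamma^2/100$, the signs can be recovered with average error probability at most $1/4$. The signs are independent, so Fano's inequality in each coordinate and concavity of the binary entropy $h$ give

$$I\ge d\,[\log2-h(1/4)]\ge d/8.\tag{4.2}$$

We now bound $I$ from above in three ways. First, the outcomes are binary, so $I\le n\log2$ and hence $v(\gamma)\le6n$. This proves that $r_n\to0$ forces $v$ to be everywhere finite.

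Second, suppose $\mathcal F$ is convex. The convex hull of the $2^d$ vectors of log odds contains $[-\gamma,\gamma]^d$, because its support function is at least $\gamma\|\cdot\|_1$. So we may choose $f_\sigma$ to have log odds exactly $\gamma\sigma_j$. Each outcome distribution then has divergence at most $\gamma^2/8$ from a fair coin, and $I\le n\gamma^2/8$. Thus $v(\gamma)\le n\gamma^2$, and letting $\gamma\downarrow10\sqrt r$ gives $\rho(n)\le200r$.

Third, consider a general $\mathcal F$. For $0\le t<n$, dilute the covariates by giving total probability $\tau=(t+1)/(2n)$ to $\{1,\dots,d\}$ and the rest to $0$. Observations at $0$ carry no information. By Markov's inequality, with probability at least $1/2$ there are at most $t$ others. Hence $r\ge\tau\beta(t)/2$, that is,

$$\beta(t)\le\frac{4nr}{t+1}.$$

Return to the undiluted covariates. Mix the Bayes estimate from $t$ observations with a fair coin, giving the coin weight $\eta=10^{-3}n^{-2}$, and use the mixture to predict the next outcome. The cumulative Kullback risk of these predictions is at least $I$. By (3.1) and convexity,

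$$I\le\big(2+\log(2/\eta)\big)\sum_{t<n}\big(\beta(t)+2\eta\big)\le Cnr\log^2n+\frac1{16}.$$

With (4.2) and $d\ge1$ this gives $v(\gamma)\le16Cnr\log^2n$. Letting $\gamma\downarrow10\sqrt r$, we conclude that $\rho(n\log^2n)\le(100+16C)r$. ∎

## 5. Resolvability for Parametric Families and $\ell_1$ Variation

When the dimension is bounded over all scales, one logarithm can be saved.

**Corollary 5.1.** *Suppose $v(\gamma)\le d$ for all $\gamma>0$, where $d\ge1$. For every design and every $n\ge3$ there is an estimator such that, for every target,*

$$E\,H^2(P^*,\hat p)\le C\Big\{\inf_{f\in\mathcal F}H^2(P^*,p_f)+\frac{d\log n}n\Big\}.$$

**Proof of Corollary 5.1:** Partition $\mathcal F$ according to the indicators of $u_j(f)\ge t$, where $t$ runs over the multiples of $1/n$ in $(-n,n]$. There are at most $2n^{19}$ such indicators. Any set of them shattered by $\mathcal F$ yields equally many pairs that are $\gamma$-shattered for some $\gamma>0$. By Sauer's lemma there are at most $(2n^{19}+1)^d$ cells, each with $\delta(B)\le1/n$. Now apply Theorem 3.1. ∎

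The hypothesis holds for the linear span of any $d$ functions. So every conditional exponential family with $d$ parameters can be estimated with risk of order $(d\log n)/n$. The bound does not depend on the parameter norm, the features, or the outcome space.

The hypothesis also holds, with $d$ of order $k\ell\log k$, when $f$ is a ReLU network of fixed architecture with $k$ unrestricted weights and $\ell$ layers. Indeed, $f(x)-f(x')$ is computed by two copies of the network, and such networks have pseudo-dimension of order at most $k\ell\log k$ (Bartlett, Harvey, Liaw and Mehrabian 2019).

Classification arises as a limiting case. Suppose that $\mathcal F$ is also closed under positive multiples, that each $\lambda_z$ has finite support, and that $X$ is the unique maximizer of some $f^*\in\mathcal F$ on that support. Then $H^2(P^*,p_{tf^*})\to0$ as $t\to\infty$. Predicting the most probable outcome under $\hat p$ errs only at covariates where the squared Hellinger distance is at least $2-\sqrt2$. So the error probability is at most $C(d\log n)/n$, however many labels there are. For linear scores a label-free bound is due to Daniely and Shalev-Shwartz (2014). The present one holds for nonlinear scores as well.

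We turn to the variation $V_f$, the infimum of $\sum_h|a_h|$ over representations $f=\sum_ha_hh$ in a dictionary $\mathcal H$. For a single reference, Barron et al. (2008, Section 5) obtain the exponent $\frac12+\frac1{2d+2}$ when $\mathcal H$ has metric dimension $d$ in the supremum norm. As they point out, that norm excludes step sigmoids. Here empirical $L_2$ covers suffice, and the reference may vary.

**Corollary 5.2.** *Suppose $|h|\le1$ for $h\in\mathcal H$. Suppose also that, for every finitely supported probability $Q$ and every $0<\varepsilon\le1$, the dictionary has an $L_2(Q)$ cover of radius $\varepsilon$ and size at most $(A/\varepsilon)^d$. Then for every design and every $n\ge3$ there is an estimator such that, for every target,*

$$E\,H^2(P^*,\hat p)\le C_{A,d}\inf_{f\in\operatorname{span}\mathcal H}\Big\{H^2(P^*,p_f)+(1+V_f)^{\frac d{d+1}}\Big(\frac{\log^2n}n\Big)^{\frac12+\frac1{2d+2}}\Big\}.$$

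**Proof of Corollary 5.2:** By van der Vaart and Wellner (1996, Theorem 2.6.9), the class $\{f:V_f\le V\}$ has $L_2(Q)$ entropy at most $C_{A,d}(V/\varepsilon)^{2d/(d+2)}$ at radius $\varepsilon$. Suppose it $\gamma$-shatters $N$ pairs, and let $Q$ be the empirical measure of their $2N$ entries.

By the Varshamov–Gilbert bound, there are at least $e^{N/8}$ sign vectors at mutual Hamming distance at least $N/4$. The corresponding functions are at least $\gamma/2$ apart in $L_2(Q)$. Thus $v(\gamma)\le C_{A,d}(V/\gamma)^{2d/(d+2)}$, and optimizing over $\gamma$ gives

$$\rho(t)\le C_{A,d}\,V^{d/(d+1)}\,t^{-(d+2)/(2d+2)}.$$

Apply Corollary 4.1 with $V=2^k$ and $L_k=k\log2$. The term $(L_k+1)/n$ is absorbed in the rate term. ∎

Every VC class of indicators, including the step sigmoids, satisfies the hypothesis (Haussler 1995).

## 6. A Note on Penalized Likelihood

One might hope to obtain Theorem 3.1 by optimizing the likelihood with a suitable penalty. The following example shows that this is impossible in general. It is a version, in exponential form, of a construction for classification by Daniely and Shalev-Shwartz (2014).

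**Theorem 6.1.** *For every $n$ there are a finite class $\mathcal F$, with $v(\gamma)\le2$ for all $\gamma$, and a design with the following property. Every estimator of the form $p_{\hat f}$ with $\hat f\in\mathcal F$ has risk at least $1/2$ at some target in the model.*

**Proof of Theorem 6.1:** Let $\mathcal Z$ have $4n$ points, with $\nu$ uniform. Let $\mathcal X$ consist of a symbol $0$ together with all subsets of $\mathcal Z$ of size $2n$. For each such subset $S$, define $f_S(0)=0$, $f_S(S)=T$, and $f_S=-T$ elsewhere. On $d$ pairs these functions have at most $2d+1$ distinct restrictions. Shattering thus requires $2^d\le2d+1$, so $d\le2$.

Take $p_0=1$, and let $\lambda_z$ be uniform on the set consisting of $0$ and the subsets that contain $z$. Draw $S$ uniformly, put $p^*=p_{f_S}$, and let $\nu^*$ be uniform on the complement of $S$. As $T\to\infty$, the density $p_{f_S}(\cdot|z)$ concentrates at $S$ if $z\in S$, and at $0$ otherwise.

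In the limit all observed outcomes are $0$. Given the $k\le n$ distinct observed covariates, $S$ is uniform among the subsets that avoid them. Each point of an estimate $\hat S$ therefore lies outside $S$ with conditional probability at least $(2n-k)/(4n-k)\ge1/3$. The loss is $|\hat S\setminus S|/n$, so the Bayes risk among these estimators is at least $2/3$. All the spaces are finite, so by continuity it is at least $1/2$ for large finite $T$. ∎

In this example $\log c_{f_S}(z)$ is essentially $T$ times the indicator of $z\in S$, plus a constant. The normalizing functions thus shatter $2n$ covariates, while the exponents shatter at most two pairs. Every penalized likelihood estimator over $\mathcal F$ fails, whatever the penalty, yet Corollary 5.1 provides an estimator with risk of order $(\log n)/n$.

Our estimator is obtained through a minimax argument, and we make no claim about the cost of computing it. We also leave open the exact powers of the logarithms in Theorem 1.1.
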